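# Sharp Convergence Rates in Symbolic Optimal Control with Semi-Algebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leavable, undiscounted minimax optimal control problems with upper semi-continuous data and compact-valued, discrete-time dynamics. Reissig and Rungger proved that the performance of controllers obtained from abstractions hypo-converges to the value function as the conservatism $\rho$ of the abstraction tends to zero. We remove their assumptions that the state space is proper and the input space is compact, and we quantify the convergence.

Suppose that the data are semi-algebraic over the rationals and that the running cost is bounded away from zero. Then, over a compact semi-algebraic set and below a cost level $M\ge1$, the two hypographs are within Hausdorff distance $\varepsilon\le 1/2$ once $\rho\le\varepsilon^{2^{2^{O(M)}}}$. One exponential disappears for unperturbed plants, and the bound is linear in $\varepsilon$ for piecewise affine data. In each of the four resulting cases, a four-dimensional minimum time problem shows that the bound is sharp up to the constant in $O(M)$. The same problem gives a corresponding lower bound on the number of input values that any controller needs. If either the finite cost level or the positive lower bound on the running cost is given up, there may be no computable rate. Hard constraints and discontinuous value functions are admitted throughout.

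## I. Introduction

This paper is concerned with how precise an abstraction must be for the symbolic controller derived from it to be nearly optimal. The plants are difference inclusions
$$x(t+1)\in F(x(t),u(t)),\tag{1}$$
with states in $X$ and inputs in $U$, in which set-valuedness models perturbations. A controller must eventually stop the plant. It pays a running cost $g$ for each step and a terminal cost $G$ upon stopping, and infinite costs encode hard constraints. The best worst-case cost is the value function $V$, which is typically discontinuous.

An *abstraction* is a discretized version of the problem, and its *conservatism* $\rho$ bounds the discretization errors. Solving it yields a controller for (1) and a bound $W\ge V$ on the performance of that controller. The main theorems of Reissig and Rungger [1, Sec. VI] state that the hypograph of $W$ approaches that of $V$ as $\rho\to0$. They do not say how small $\rho$ must be to attain an accuracy $\varepsilon$.

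We answer that question for semi-algebraic problems with $g\ge\gamma>0$, on compact semi-algebraic sets and for costs up to a level $M$. With $T=\lceil M/\gamma\rceil$ and $\varepsilon\le1/2$, the following values of $\rho$ suffice.

| Problem data | $F$ single-valued | $F$ set-valued |
|---|---|---|
| semi-linear (piecewise affine) | $\varepsilon\,2^{-CT}$ | $\varepsilon\,2^{-2^{CT}}$ |
| semi-algebraic | $\varepsilon^{2^{CT}}$ | $\varepsilon^{2^{2^{CT}}}$ |

The constant $C$ depends only on the dimensions and on the degrees and bit sizes of the integer polynomials that describe the data and the compact set. Each entry is sharp up to the value of $C$.

*Outline of the Approach.* We bound all abstractions of a given conservatism by the value iterates of one inflated problem on the original state space. For semi-algebraic data, the pairs of an accuracy and an inflation radius that attains it form a semi-algebraic set in the plane. Semi-continuity shows that this set contains all small radii, and a bound on the roots of its defining polynomials shows how small. For the lower bounds, we construct games in which the first input must match the state within a tolerance that shrinks rapidly with the duration of the game.

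*Related Work.* The closest result is that of [1], which builds on [2]; see also [3] for approximate value iteration. Convergence of set-oriented discretizations is shown in [4], completeness up to a perturbation in [5], and asymptotic optimality of abstractions of stochastic systems over finite horizons in [6]. Error estimates are available for finite horizon and discounted problems with Lipschitz data [7], [8], including discounted reach-avoid value functions [9]. These estimates concern continuous value functions. We are not aware of a published rate for the theorems of [1].

Several of our tools come from elsewhere. Comparing a scheme with a perturbed problem is a familiar device [1], [5], [10]. Real algebraic and o-minimal geometry have been applied to stochastic games in [11]–[13], and [13] combines quantifier elimination with root bounds, as we do. Our result on generic first order convergence is akin to the generic regularity of tame set-valued maps [14]. Our lower bounds for perturbed plants adapt the halving construction used for quantifier elimination by Davenport and Heintz [15]; see also [16]. The simulation of machines by piecewise affine maps, and its relation to robustness, are well known [17], [18].

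*Summary of Contributions.* Firstly, we extend the convergence theorems of [1] to arbitrary metric state and input spaces (Theorem V.1). Secondly, and mainly, we prove the bounds in the table (Theorem V.2) and their sharpness (Theorem VI.1). The upper bounds hold for every abstraction and need no genericity, transversality or stability assumption. Thirdly, we treat subanalytic data with closed $X$, compact $U$, $g\ge\gamma>0$ and $M<\infty$. The order of convergence is then always positive, and it is one for all but finitely many robustness margins in $[0,1]$ (Theorem V.6). Finally, we show that there may be no computable rate if $M=\infty$ or $g=0$ (Theorem VI.2). Auxiliary results are collected in the Appendix.

## II. Preliminaries

$\mathbb R_+$ and $\mathbb Z_+$ are the non-negative reals and integers, and $\mathbb N=\mathbb Z_+\setminus\{0\}$. In a metric space with metric $d$, we write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $B(A,r)$ and $\bar B(A,r)$ for their unions over $x\in A$. The distance between two sets is the infimum of the distances between their points. Products, including $\mathbb R^n$, carry the maximum metric. The hypograph of $f\colon X\to[0,\infty]$ is
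$$\operatorname{hypo}f=\{(x,\lambda)\in X\times\mathbb R\mid\lambda\le f(x)\}.$$

A set-valued map is *strict* if its values are non-empty. A map $F$ between metric spaces is compact-valued and upper semi-continuous (u.s.c.) iff, whenever $x_k\to p$ and $y_k\in F(x_k)$, a subsequence of $(y_k)$ converges to a point of $F(p)$; see [1, Appendix].

Let $\Delta\ge2$ be an integer. A subset of $\mathbb R^k$ is *semi-algebraic of size $\Delta$* if it is a finite Boolean combination of sets $\{Q>0\}$, where each polynomial $Q$ has degree at most $\Delta$ and integer coefficients of modulus at most $2^\Delta$. It is *semi-linear of size $\Delta$* if, in addition, all degrees are at most one.

## III. Optimal Control Problems and Their Abstractions

### A. Problem definition

We recall the setting of [1]. An *optimal control problem* is a tuple $\Pi=(X,U,F,G,g)$, where $X$ and $U$ are non-empty sets, $F\colon X\times U\rightrightarrows X$ is strict, $G\colon X\to[0,\infty]$ and $g\colon X\times X\times U\to[0,\infty]$.

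A *controller* has a memory set $Z$, a non-empty set of initial memories, a set $\widetilde U\subseteq U$ of *input values*, and a strict map $H\colon Z\times X\rightrightarrows Z\times\widetilde U\times\{0,1\}$. The closed loop obeys (1) and $(z(t+1),u(t),v(t))\in H(z(t),x(t))$. If $\tau$ is the first time with $v(\tau)=1$, the cost of a closed-loop trajectory is
$$G(x(\tau))+\sum_{t<\tau}g(x(t),x(t+1),u(t)).$$
The cost is $\infty$ if there is no such time. The *closed-loop value function* assigns to $p\in X$ the supremum of the costs of the trajectories starting at $p$. Its infimum over all controllers is the *value function* $V$. We define
$$P(f)(x)=\min\Big\{G(x),\ \inf_{u\in U}\sup_{y\in F(x,u)}\big(g(x,y,u)+f(y)\big)\Big\},$$
and the *value iterates* $V^0=G$, $V^{T+1}=P(V^T)$. These are non-increasing in $T$.

From now on, $X$ and $U$ are metric spaces. Our basic hypothesis is the following.

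**(A1)** $F$ is compact-valued, and $F$, $G$ and $g$ are u.s.c.

**Definition III.1** ([1, Sec. VI-A]). An optimal control problem $\Pi'=(X',U',F',G',g')$ is an *abstraction of conservatism* $\rho\in\mathbb R_+$ of $\Pi$ if $X'$ is a cover of $X$ by non-empty closed sets, $U'\subseteq U$, and the following hold for all $\Omega,\Omega'\in X'$ and $u\in U'$:

1. $d(w,U')\le\rho$ for all $w\in U$.
2. $\sup G(\Omega)\le G'(\Omega)\le\rho+\sup G(\Omega)$.
3. $\sup g(\Omega,\Omega',u)\le g'(\Omega,\Omega',u)\le\rho+\sup g(\Omega,\Omega',u)$.
4. $\Omega'\in F'(\Omega,u)$ if $\Omega'$ meets $F(\Omega,u)$.
5. Call $\Omega$ *blocked* if $G(\Omega)\cup g(\Omega,X,U)=\{\infty\}$. If $\Omega$ is not blocked, then $\operatorname{diam}\Omega\le\rho$, and $\Omega'\in F'(\Omega,u)$ implies $d(\Omega',F(\Omega,u))\le\rho$.

The *performance bound* of $\Pi'$ is $W(x)=\sup\{V'(\Omega)\mid x\in\Omega\in X'\}$, where $V'$ is the value function of $\Pi'$.

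Any finite cover by non-empty closed sets of diameter at most $\rho$, together with any finite $U'$ satisfying 1), gives a finite abstraction: take the smallest admissible $F'$, $G'$ and $g'$. A controller for $\Pi'$ is *refined* to one for $\Pi$ by feeding it any cell that contains the current state. The refined controller has its input values in $U'$.

**Proposition III.2** ([1, Secs. IV, V, VII-B]).

1. Every optimal control problem satisfies $V=P(V)$. In particular, $V\le V^T$ for all $T$.
2. Under (A1), $V$ is u.s.c. and $V^T\to V$ pointwise.
3. Every performance bound satisfies $V\le W$. If $L$ is the closed-loop value function of the refinement of an optimal controller for $\Pi'$, then $V\le L\le W$. Finite abstractions have optimal controllers that are memoryless.

Whenever we mention $L$ in connection with an abstraction, it has the meaning in 3), and an optimal abstract controller is presumed to exist.

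We measure errors as follows. Let $N\subseteq X$ be non-empty, $M\in(0,\infty]$ and $f_1,f_2\colon X\to[0,\infty]$. Then $e_{N,M}(f_1,f_2)$ is the infimum of all $\varepsilon>0$ such that
$$\min\{f_1(x),M\}\le\varepsilon+\sup f_2(N\cap\bar B(x,\varepsilon))\quad\text{for all }x\in N.\tag{2}$$
Equivalently, with $\mathcal H(f)=\{(x,\lambda)\in N\times\mathbb R_+\mid\lambda\le\min\{f(x),M\}\}$,
$$e_{N,M}(f_1,f_2)=\sup_{z\in\mathcal H(f_1)}d(z,\mathcal H(f_2)).\tag{3}$$
For $f_1\ge f_2$ this is the Hausdorff distance between the hypographs over $N$, cut off at level $M$. The error is monotone in $f_1$ and $M$, and it depends on $f_2$ only through $\min\{f_2,M\}$.

### B. Important special cases

**Example III.3** (Minimum time and reach-avoid problems). Let $D$ be an open target set, disjoint from a closed obstacle set. Let $G=0$ on $D$ and $G=\infty$ elsewhere. Let $g(x,y,u)=\infty$ if $x$ is in the obstacle. Otherwise, let $g=1$ for the *minimum time problem* and $g=0$ for the *reach-avoid problem*. These costs are u.s.c. Their hypographs are semi-algebraic, or semi-linear, if $X$, $U$, the target and the obstacle are. The problem for the logistic map in [1, Sec. VIII-A] is a semi-algebraic instance.

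**Example III.4** (Sampled analytic systems). Let $U\subseteq\mathbb R^m$ be compact and subanalytic. Let $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be real analytic, with at most linear growth in $x$, uniformly on $U$. Let $\Sigma$ be an invertible matrix and $\tau>0$. Define $F(p,u)$ as the set of endpoints $x(\tau)$ of the solutions of
$$\dot x=f(x,u)+\Sigma w(t),\qquad x(0)=p,$$
where $w$ is measurable and $\|w(t)\|_2\le1$. Then $F$ is compact-valued and u.s.c., and its graph is subanalytic (Proposition A.3).

## IV. Comparison with Inflated Problems

In this section we replace abstractions by a one-parameter family of problems on $X$. For $r\in\mathbb R_+$, the *inflated problem* $\Pi_r=(X,U,F_r,G_r,g_r)$ is given by
$$\begin{aligned}F_r(x,u)&=\bar B\big(F(\bar B(x,r),\bar B(u,r)),r\big),\\ G_r(x)&=r+\sup G(\bar B(x,r)),\\ g_r(x,y,u)&=r+\sup g(\bar B(x,r),\bar B(y,r),\bar B(u,r)).\end{aligned}$$
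Its value function and value iterates are denoted by $V_r$ and $V_r^T$. They are non-decreasing in $r$, and $\Pi_0=\Pi$.

**Lemma IV.1.** If $W$ is the performance bound of an abstraction of conservatism $\rho$ of $\Pi$, then $W\le V_r^T$ for all $r>\rho$ and $T\in\mathbb Z_+$.

*Proof.* We show by induction on $T$ that $V'(\Omega)\le V_r^T(x)$ whenever $x\in\Omega\in X'$. All $V_r^T$ are infinite on blocked cells, so we may assume that $\Omega$ is not blocked. Then $\Omega\subseteq\bar B(x,r)$, and hence $V'(\Omega)\le G'(\Omega)\le G_r(x)$. This settles $T=0$.

Assume the claim for $T$. Let $u\in U$, pick $u'\in U'\cap\bar B(u,r)$, and let $\Omega'\in F'(\Omega,u')$. Since $d(\Omega',F(\Omega,u'))<r$, there is a point $y\in\Omega'\cap F_r(x,u)$. We have
$$g'(\Omega,\Omega',u')+V'(\Omega')\le g_r(x,y,u)+V_r^T(y).$$
Indeed, the right hand side is infinite if $\Omega'$ is blocked. Otherwise $\Omega'\subseteq\bar B(y,r)$, and the inequality holds term by term. Proposition III.2, applied to $\Pi'$, now gives
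$$V'(\Omega)\le\sup_{y\in F_r(x,u)}\big(g_r(x,y,u)+V_r^T(y)\big).$$
As $u$ was arbitrary and $V'(\Omega)\le G_r(x)$, the claim holds for $T+1$. ∎

**Lemma IV.2.** Assume (A1). If $x_k\to p$ and $r_k\to0$, then $\limsup_kV_{r_k}^T(x_k)\le V^T(p)$ for every $T\in\mathbb Z_+$.

*Proof.* The case $T=0$ holds because $G$ is u.s.c. Assume the claim for $T$. Let $u\in U$ and $\lambda>\sup_{q\in F(p,u)}(g(p,q,u)+V^T(q))$. In view of the case $T=0$, it suffices to show that
$$\sup_{y\in F_{r_k}(x_k,u)}\big(g_{r_k}(x_k,y,u)+V_{r_k}^T(y)\big)\le\lambda\quad\text{for all large }k.$$

Otherwise, along a subsequence, the sum exceeds $\lambda$ at some $y_k\in F_{r_k}(x_k,u)$. There are $x_k'$, $u_k'$ and $y_k'\in F(x_k',u_k')$ within distance $r_k$ of $x_k$, $u$ and $y_k$, respectively. By (A1), along a further subsequence, $y_k'$ and hence $y_k$ converge to some $q\in F(p,u)$. The semi-continuity of $g$ and the induction hypothesis give $\lambda\le g(p,q,u)+V^T(q)$, a contradiction. ∎

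**Lemma IV.3.** If $g\ge\gamma>0$ and $M\le\gamma(T+1)$, then $\min\{V,M\}=\min\{V^T,M\}$.

*Proof.* Since $V\le V^T$, it suffices to show that $V\ge\min\{V^T,\gamma(T+1)\}$. For $T=0$ this follows from $V=P(V)$. The induction step follows from $V=P(V)$, the monotonicity of $P$, and the inequality $P(\min\{f,a\})\ge\min\{P(f),a+\gamma\}$ for $a\in\mathbb R_+$. ∎

## V. Main Results

We first prove convergence under (A1) alone. We then give a priori bounds for semi-algebraic problems, and finally discuss the order of convergence for subanalytic problems.

### A. Convergence in arbitrary metric spaces

The following is proved in [1, Sec. VI] under the additional assumptions that $U$ and all closed balls in $X$ are compact.

**Theorem V.1.** Assume (A1). For all $p\in X$ and $\varepsilon>0$ there are a neighborhood $N$ of $p$ and $\rho>0$ such that the performance bound $W$ of every abstraction of conservatism $\rho$ satisfies
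$$(N\times\mathbb R)\cap\operatorname{hypo}W\subseteq B(\operatorname{hypo}V,\varepsilon).$$
The same holds with $L$ in place of $W$. Thus, both hypo-converge to $V$ along any sequence of abstractions whose conservatism tends to zero.

*Proof.* If $V(p)=\infty$, take $N=B(p,\varepsilon)$ and any $\rho$. Otherwise, choose $T$ with $V^T(p)<V(p)+\varepsilon/2$, using Proposition III.2. By Lemma IV.2 there is $r\in(0,\varepsilon)$ such that $V_r^T<V(p)+\varepsilon/2$ on $N=B(p,r)$. For $\rho=r/2$, Lemma IV.1 gives $L\le W\le V_r^T$. Hence every $(x,\lambda)\in\operatorname{hypo}W$ with $x\in N$ has distance less than $\varepsilon$ from $(p,\min\{\lambda,V(p)\})\in\operatorname{hypo}V$. ∎

### B. A priori bounds on the required conservatism

**(A2)** $X\subseteq\mathbb R^n$, $U\subseteq\mathbb R^m$, and $N\subseteq X$ is non-empty and compact. The sets $X$, $U$, $N$, $\operatorname{hypo}G$, $\operatorname{hypo}g$ and the graph of $F$ are semi-algebraic of size $\Delta$.

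We speak of the *semi-linear case* if these six sets are semi-linear of size $\Delta$. To cover all entries of the table at once, we put
$$\varphi(a)=\begin{cases}a/2&\text{in the semi-linear case},\\a^2&\text{otherwise},\end{cases}\qquad\kappa(j)=\begin{cases}j+1&\text{if $F$ is single-valued},\\2^j&\text{otherwise}.\end{cases}\tag{4}$$
The $k$-fold iterate $\varphi^k(\varepsilon)$ equals $\varepsilon2^{-k}$ and $\varepsilon^{2^k}$, respectively.

**Theorem V.2.** For all $n,m\in\mathbb N$ there is $c\in\mathbb N$ with the following property. Assume (A1) and (A2), and let $T\in\mathbb N$ and $\varepsilon\in(0,1/2]$. Then every abstraction of conservatism
$$\rho\le\varphi^{\kappa(c\Delta T)}(\varepsilon)\tag{5}$$
satisfies $e_{N,\infty}(W,V^T)\le\varepsilon$. If, in addition, $g\ge\gamma>0$ and $0<M\le\gamma(T+1)$, then
$$e_{N,M}(L,V)\le e_{N,M}(W,V)\le\varepsilon.$$

The first assertion needs no lower bound on $g$. It compares the symbolic controller with the best performance attainable within $T$ steps.

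To prove the theorem, we describe upper bounds on $V_r^T$ by a set of controlled size. Fix $T$. We call $E\subseteq\mathbb R_+\times X\times\mathbb R$ a *certificate set* if it has the following two properties.

- **(a)** If $(r,x,\lambda)\in E$, then $V_r^T(x)\le\lambda$.
- **(b)** If $V^T(p)<\lambda$, then $(r,x,\lambda)\in E$ for all $(r,x)$ in some neighborhood of $(0,p)$ in $\mathbb R_+\times X$.

These properties imply
$$V^T(x)<\lambda\iff(0,x,\lambda')\in E\ \text{ for some }\lambda'<\lambda.\tag{6}$$
By Lemma IV.2, $E_T=\{(r,x,\lambda)\mid V_r^T(x)<\lambda\}$ is a certificate set under (A1).

**Lemma V.3.** Let $E$ be a certificate set and let $N\subseteq X$ be non-empty and compact. Let $S$ consist of the pairs $(\varepsilon,r)\in(0,\infty)^2$ such that, for all $x\in N$ and $\lambda\in\mathbb R$,
$$\big[\forall x'\in N\cap\bar B(x,\varepsilon):V^T(x')<\lambda\big]\implies\big[\exists\lambda'\le\lambda+\varepsilon:(r,x,\lambda')\in E\big].\tag{7}$$
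Then $(\varepsilon,r)\in S$ implies $e_{N,\infty}(V_r^T,V^T)\le\varepsilon$. Moreover, for each $\varepsilon>0$ we have $(\varepsilon,r)\in S$ for all sufficiently small $r>0$.

*Proof.* For the first claim, apply (7) and (a) to every $\lambda>\sup V^T(N\cap\bar B(x,\varepsilon))$.

For the second, fix $\varepsilon>0$ and $p\in N$. If $x\in N\cap B(p,\varepsilon)$, the premise of (7) implies $V^T(p)<\lambda$. So (7) is vacuous for these $x$ if $V^T(p)=\infty$. Otherwise, apply (b) with the value $\lambda'=V^T(p)+\varepsilon$. It shows that (7) holds for all $\lambda$ and all $(r,x)$ near $(0,p)$. Finitely many of the resulting neighborhoods of points $p$ cover $N$, which proves the claim. ∎

**Lemma V.4.** Assume (A1) and (A2), and let $T\in\mathbb N$. There is a certificate set that is semi-algebraic of size $2^{\kappa(c_1\Delta T)}$, where $c_1\in\mathbb N$ depends only on $n$ and $m$. In the semi-linear case, it is semi-linear of size $\kappa(c_1\Delta T)$.

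*Proof.* Call a construction *elementary* if it defines a set from given sets by a first order formula that depends only on $n$ and $m$. By Proposition A.1, it turns sets of size $\sigma$ into a set of size $\sigma^{c_0}$, or $c_0\sigma$ in the semi-linear case. We use only finitely many such formulas, so one constant $c_0=c_0(n,m)$ serves for all.

The relations $y\in F_r(x,u)$, $G_r(x)<\lambda$ and $g_r(x,y,u)<\lambda$, with $r$ as a variable, are elementary in the problem data. For instance, $G_r(x)<\lambda$ iff there is $\mu\in(0,\lambda)$ such that $(x',\mu-r)\notin\operatorname{hypo}G$ for all $x'\in\bar B(x,r)$. The corresponding non-strict inequalities are then elementary as well.

*General $F$.* We have $(r,x,\lambda)\in E_{t+1}$ iff $G_r(x)<\lambda$ or
$$\begin{gathered}\exists u\in U\ \exists\mu\in(0,\lambda)\ \forall y\in F_r(x,u)\ \exists\nu,\nu'>0:\\ \nu+\nu'\le\mu,\quad g_r(x,y,u)<\nu,\quad(r,y,\nu')\in E_t.\end{gathered}\tag{8}$$
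Thus $E_T$ results from $T+1$ elementary constructions. It has size $\Delta^{c_0^{T+1}}$, or $c_0^{T+1}\Delta$ in the semi-linear case. This proves the claim for $\kappa(j)=2^j$.

*Single-valued $F$.* Here we avoid the repeated alternation of quantifiers by using chains of balls. For triples $z=(p,s,\lambda)$ and $z'=(p',s',\lambda')$ in $X\times\mathbb R_+\times\mathbb R$, define two relations.

- $\mathrm{Stop}(r,z)$ holds if $G_r\le\lambda$ on $\bar B(p,s)$.
- $\mathrm{Step}(r,z,z')$ holds if there is $u\in U$ such that $y'\in\bar B(p',s')$ and $g_r(y,y',u)\le\lambda-\lambda'$ for all $y\in\bar B(p,s)$ and $y'\in F_r(y,u)$.

An *$r$-chain of length $j$* is a sequence $z_0,\dots,z_j$ with $\mathrm{Step}(r,z_t,z_{t+1})$ for $t<j$ and $\mathrm{Stop}(r,z_j)$. Let $(r,x,\lambda)\in E$ iff there is an $r$-chain of length at most $T$ that starts at some $(p,s,\lambda)$ with $x\in\bar B(p,s)$.

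For an $r$-chain $z_t=(p_t,s_t,\lambda_t)$ of length $j$, backward induction gives $V_r^{j-t}\le\lambda_t$ on $\bar B(p_t,s_t)$. This proves (a).

For (b), we show the following by induction on $t$. If $V^t(p)<\lambda$, there is a sequence of length at most $t$ that starts at some $(p,s,\lambda)$ with $s>0$ and is an $r$-chain for all small $r\ge0$.

If $G(p)<\lambda$, length zero suffices because $G$ is u.s.c. Otherwise $t\ge1$, and there are $u$ and $\lambda'$ such that, with $F(p,u)=\{q\}$,
$$V^{t-1}(q)<\lambda'<\lambda-g(p,q,u).$$
The induction hypothesis gives a sequence starting at $(q,s',\lambda')$ with $s'>0$. The map $F$ is continuous, being single-valued and u.s.c., and $g$ is u.s.c. Hence $\mathrm{Step}(r,(p,s,\lambda),(q,s',\lambda'))$ holds for all small $s$ and $r$. This proves (b).

The relations Stop and Step are elementary in the data. After replacing them by quantifier-free descriptions, $E$ is a finite union of sets defined by existential formulas. These have at most $(n+2)(T+1)$ quantified variables, and each of their polynomials involves at most $2n+5$ variables. By Proposition A.1, $E$ has size $\Delta^{c'T}$, or $c'T\Delta$ in the semi-linear case, where $c'=c'(n,m)$. This proves the claim for $\kappa(j)=j+1$. ∎

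*Proof of Theorem V.2.* Take $E$ from Lemma V.4 and $S$ from Lemma V.3. By (6) and (7), $S$ is elementary in $E$ and $N$. So there is $c_2=c_2(n,m)\in\mathbb N$ such that $S$ has size $\sigma$ and is described by polynomials $Q$ of degree at most $\beta$, where

- $\sigma=\kappa(c_2\Delta T)$ and $\beta=1$ in the semi-linear case;
- $\sigma=\beta=2^{\kappa(c_2\Delta T)}$ otherwise.

Let $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$. The univariate polynomials $k^\beta Q(1/k,\cdot)$ have integer coefficients of modulus at most $h=(\beta+1)2^\sigma k^\beta$. By Cauchy's root bound, those that do not vanish identically have no root in $I=(0,1/(1+h)]$. All of them therefore have constant sign on $I$, so the truth of $(1/k,r)\in S$ is the same for all $r\in I$. By Lemma V.3 it is true for small $r$. Hence it is true on all of $I$.

Since
$$1+h\le(\beta+2)2^{\sigma+\beta}\varepsilon^{-\beta}\le2^{4\sigma}\varepsilon^{-\beta},$$
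the number $r=2^{-4\sigma}\varepsilon^\beta$ lies in $I$. Put $c=10c_2$. Then (5) gives $\rho\le2^{-5\sigma}\varepsilon$ in the semi-linear case and $\rho\le\varepsilon^{6\sigma}$ otherwise. In both cases $\rho<r$, and Lemmas IV.1 and V.3 yield
$$e_{N,\infty}(W,V^T)\le e_{N,\infty}(V_r^T,V^T)\le1/k\le\varepsilon.$$
Under the additional assumptions, Lemma IV.3 gives $e_{N,M}(W,V)=e_{N,M}(W,V^T)\le\varepsilon$. Finally, $L\le W$. ∎

As a consequence, the completeness result of [1] for minimum time problems becomes quantitative.

**Corollary V.5.** Let $\Pi$ be a minimum time problem satisfying (A1) and (A2), with $\sup V(N)\le T\in\mathbb N$. Then $\sup L(N)=\sup V(N)$ for every abstraction of conservatism $\rho\le\varphi^{\kappa(c\Delta T)}(1/2)$.

*Proof.* Theorem V.2 with $\gamma=1$ and $M=T+1$ gives $\min\{L,T+1\}\le1/2+\sup V(N)$ on $N$. Moreover, $L\ge V$, and both functions take values in $\mathbb Z_+\cup\{\infty\}$. ∎

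### C. The order of convergence for subanalytic problems

We now admit analytic data, such as the plants of Example III.4. We also consider the problem $\Pi_s$, which is $\Pi$ posed with a robustness margin $s$.

**(A3)** $X\subseteq\mathbb R^n$ is closed, and $U\subseteq\mathbb R^m$ and $N\subseteq X$ are non-empty and compact. The sets $X$, $U$, $N$, $\operatorname{hypo}G$, $\operatorname{hypo}g$ and the graph of $F$ are subanalytic. Moreover, $g\ge\gamma>0$ and $0<M<\infty$.

**Theorem V.6.** Assume (A1) and (A3).

1. There are $C,\alpha>0$ such that $e_{N,M}(W,V)\le C\rho^\alpha$ for every $\rho>0$ and every abstraction of conservatism $\rho$ of $\Pi$.
2. For all but finitely many $s\in[0,1]$ there is $C_s$ such that $e_{N,M}(W,V_s)\le C_s\rho$ for every $\rho>0$ and every abstraction of conservatism $\rho$ of $\Pi_s$.

Both estimates also hold with $L$ in place of $W$.

*Proof.* Fix $T$ with $\gamma(T+1)\ge M$. Put $\mathcal H_s=\mathcal H(V_s^T)$ and
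$$\eta(s,r)=\sup_{z\in\mathcal H_{s+r}}d(z,\mathcal H_s).$$
By the triangle inequality, the transition sets and costs of $(\Pi_s)_r$ are bounded by those of $\Pi_{s+r}$. Lemmas IV.1 and IV.3, applied to $\Pi_s$, and (3) therefore give
$$e_{N,M}(W,V_s)\le\eta(s,2\rho)\tag{9}$$
for every abstraction of conservatism $\rho$ of $\Pi_s$. The error never exceeds $M$, so only small $\rho$ need to be considered.

We use the term *definable* as in Proposition A.2. By (A1) and (A3), $F$ maps bounded sets to bounded sets. Hence, if $(r,x,\lambda)$ ranges over a box, all quantifiers in (8) and in the descriptions of $F_r$, $G_r$ and $g_r$ range over bounded sets. By induction on $t$, the intersection of $E_t$ with any box is definable. So the family $(\mathcal H_s)_{s\in[0,2]}$ is definable, and so is $\eta$ on $[0,1]^2$.

Lemma V.3, with $E=E_T$, shows that $\eta(0,r)\to0$ as $r\to0$. By Proposition A.2, $\eta(0,r)\le r^\alpha$ for some $\alpha>0$ and all small $r$. With (9), this proves 1).

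For 2), choose definably, for $t\in[0,2]$ and $r\in(0,1]$, a point $z(t,r)\in\mathcal H_t$ such that
$$d(z(t,r),\mathcal H_{t-r})\ge\eta(t-r,r)/2\quad\text{whenever }t\ge r.$$
Since $z(s,r)\in\mathcal H_s$, we have $\eta(s,r)\le2\|z(s+r,r)-z(s,r)\|_\infty$.

The coordinates of $z(\cdot,r)$ are bounded and piecewise monotone. Both the bound and the number of pieces can be chosen independently of $r$. So the variation $v_r(t)$ of $z(\cdot,r)$ on $[0,t]$ is at most a constant $\Lambda$, and
$$\int_0^1\eta(s,r)\,ds\le2\int_0^1\big(v_r(s+r)-v_r(s)\big)\,ds\le2\Lambda r.$$
For each $s$, the limit $\omega(s)=\lim_{r\to0}\eta(s,r)/r$ exists in $[0,\infty]$. Fatou's lemma gives $\int_0^1\omega\le2\Lambda$. Thus $\{s\mid\omega(s)=\infty\}$ is a definable null set, and hence finite. With (9), this proves 2). ∎

The order one for $W$ cannot be improved. Adding $\rho$ to the smallest admissible $G'$ adds $\rho$ to $W$, which makes the error at least $\rho$ whenever $\sup V_s(N)+\rho\le M$.

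## VI. Examples Establishing Sharpness

The lower bounds in this section apply to all controllers, including those with unlimited memory and exact state information. In particular, they cannot be circumvented by adaptive grids or other quantizers.

### A. A minimum time problem attaining the bounds

Let $\varphi\colon[0,1]\to[0,1]$ be continuous and non-decreasing, with $0<\varphi(a)\le a$ for $a>0$. Consider the minimum time problem without obstacles given by
$$X=\{0,1\}\times[0,1]^3,\qquad U=[0,1],\qquad D=\{(1,a,b,\theta)\in X\mid\theta>1/2,\ b<\varphi(a)\},$$
and by the following transition function, in which $\theta^+=\min\{2\theta,1\}$:
$$F((0,a,b,\theta),u)=\{(1,a,|b-u|,\theta)\},$$
$$F((1,a,b,\theta),u)=\begin{cases}\{(1,\varphi(a),b,\theta^+)\}&\text{(unperturbed variant)},\\\{(1,a,u,\theta^+),\ (1,u,b,\theta^+)\}&\text{(perturbed variant)}.\end{cases}$$
The first step records how accurately the input matches $b$, and $\theta$ serves as a clock. In the perturbed variant, the controller proposes an intermediate value $u$, and the perturbation selects which of the pairs $(a,u)$ and $(u,b)$ is examined further.

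Both variants satisfy (A1). With $N=X$, they are semi-linear for $\varphi(a)=a/2$ and semi-algebraic for $\varphi(a)=a^2$. As in (4), let $\kappa(j)=j+1$ for the unperturbed variant and $\kappa(j)=2^j$ for the perturbed one.

**Theorem VI.1.** For either variant, let $T\in\mathbb Z_+$, $0<\varepsilon\le2^{-T-2}$ and $\delta=\varphi^{\kappa(T)}(2\varepsilon)$.

1. Every controller whose closed-loop value function $L$ satisfies $e_{X,T+2}(L,V)\le\varepsilon$ has at least $1/(2\delta)$ input values.
2. There is a finite abstraction of conservatism $\delta$ for which $e_{X,T+2}(L,V)>\varepsilon$.

*Proof.* Let $A_j=\{(a,b)\in[0,1]^2\mid b<\varphi^{\kappa(j)}(a)\}$. We claim that, at a state $(1,a,b,\theta)$,
$$(a,b)\in A_{j+1}\iff\text{for some }u,\text{ the pairs of all successors lie in }A_j.\tag{10}$$
This is immediate for the unperturbed variant. For the perturbed variant, put $\psi=\varphi^{2^j}$. The right hand side asks for $u$ with $u<\psi(a)$ and $b<\psi(u)$. By monotonicity, this implies $b<\psi(\psi(a))$, which is the left hand side. Conversely, if $b<\psi(\psi(a))$, then $\psi(a)>0$. By continuity, every $u$ slightly below $\psi(a)$ is suitable.

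For $\theta>0$, let $j(\theta)=\min\{j\in\mathbb Z_+\mid2^j\theta>1/2\}$. Then $j(\theta^+)=\max\{j(\theta)-1,0\}$. By (10), $V(1,a,b,\theta)\le j(\theta)$ whenever $(a,b)\in A_{j(\theta)}$. Taking $u=b$ as the first input gives
$$V(0,a,b,\theta)\le T+1\quad\text{if }a>0\text{ and }\theta>2^{-T-1}.\tag{11}$$

On the other hand, the set
$$Y=\{(1,a,b,\theta)\in X\mid\theta>0,\ (a,b)\notin A_{j(\theta)}\}$$
is disjoint from $D$. Moreover, $F(x,u)$ meets $Y$ for all $x\in Y$ and $u\in U$. This follows from (10), together with $A_1\subseteq A_0$ when $j(\theta)=0$. So, under any controller, a trajectory that has entered $Y$ can be continued within $Y$ forever.

Now assume $e_{X,T+2}(L,V)\le\varepsilon$. Let $b\in[0,1]$ and $p=(0,2\varepsilon,b,2^{-T})$. By (11), $V\le T+1$ on $\bar B(p,3\varepsilon/2)$. Inequality (2), with $3\varepsilon/2<1$ in place of $\varepsilon$, then gives $L(p)<T+2$. Consequently, the successor of $p$ under the first input $u\in\widetilde U$ is not in $Y$. Since $j(2^{-T})=T$, this means $|b-u|<\delta$.

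Hence the intervals $(u-\delta,u+\delta)$, $u\in\widetilde U$, cover $[0,1]$, which proves 1). For 2), take a finite abstraction of conservatism $\delta$ with $U'\subseteq[\delta,1]$. The corresponding intervals miss the point $0$. ∎

For the four problems with $\varphi(a)=a/2$ or $\varphi(a)=a^2$, and at level $M=T+2$, the conservatism $\varphi^{\kappa(c\Delta(T+1))}(\varepsilon)$ suffices by Theorem V.2. The conservatism $\varphi^{\kappa(T)}(2\varepsilon)$ does not, if $\varepsilon\le2^{-T-2}$. As the problems do not depend on $T$, all four entries of the table are sharp up to the constant. In particular, the order $\alpha$ in Theorem V.6 is at most $2^{-2^T}$ for the perturbed quadratic problem.

Moreover, $\varphi$ may be Lipschitz and decay arbitrarily fast at $0$. The case $T=0$ then shows that Lipschitz dynamics and an open target alone imply no rate.

### B. Problems without a computable rate

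Theorem V.2 bounds the distance to $V$ if $M<\infty$ and $g\ge\gamma>0$. Neither condition can be dropped.

**Theorem VI.2.** There are a semi-linear plant, with $X$ and $U$ compact and $F$ compact-valued and u.s.c., and an open semi-linear target with the following property. Consider either the minimum time problem with $M=\infty$ or the reach-avoid problem with $M=1$, both without obstacles. There is no computable $K\colon\mathbb N\to\mathbb N$ such that, for each $k$, some controller with at most $K(k)$ input values achieves $e_{X,M}(L,V)\le2^{-k}$.

*Proof.* Take a machine with $l$ counters for which halting from the counter contents $(k,0,\dots,0)$ is undecidable [19]. It starts with instruction $1$ and halts at instruction $h$. Every other instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. It then jumps to an instruction that may depend on the outcome of the test.

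Let $X=\{0,\dots,h\}\times[0,2]^l\times[0,1]$, $U=[0,1]$ and $D=\{(h,z,b)\in X\mid b<1\}$. The transitions are as follows.

- The state $(0,z,b)$ moves to $(1,z,|b-u|)$.
- The states $(h,z,b)$ are fixed.
- At $(q,z,b)$ with $0<q<h$, the value $b$ is replaced by $\min\{2b,1\}$ and instruction $q$ is executed. An increment of counter $i$ halves $z_i$. A test may take the zero branch if $z_i\ge2/3$. It may take the other branch, doubling $z_i$, if $z_i\le2/3$.

The map $F$ is strict, and its graph is compact and semi-linear. So (A1) holds.

Say that $z_i$ *encodes* $j\in\mathbb Z_+$ if $|2^jz_i-1|\le1/4$. Codes of $0$ are at least $3/4$, and all other codes are at most $5/8$. Thus the plant simulates the machine exactly on encoded counters. Every point within distance $2^{-k-2}$ of $z^k=(2^{-k},1,\dots,1)$ encodes $(k,0,\dots,0)$.

Suppose that the machine halts on $k$ after $t$ steps, and that a controller achieves $e_{X,M}(L,V)\le2^{-k-3}$. Let $b\in[0,1]$ and $p=(0,z^k,b)$. On $\bar B(p,2^{-k-2})$ we have $V\le t+1$ for the minimum time problem and $V=0$ for the reach-avoid problem. In both cases, (2) gives $L(p)<\infty$. So $2^t|b-u|<1$ for some $u\in\widetilde U$.

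As $b$ was arbitrary, the controller has at least $2^{t-1}$ input values. A computable $K$ would therefore give the computable bound $t\le1+\log_2K(k+3)$ on halting times, and halting would be decidable. ∎

These problems have finite abstractions of conservatism $1/j$ with $j$ inputs, for every $j\in\mathbb N$. Hence no algorithm computes from $k$ a positive rational conservatism that guarantees the accuracy $2^{-k}$.

## VII. Summary and Conclusions

Symbolic optimal control converges for all problems with u.s.c. data and compact-valued dynamics on metric spaces. For semi-algebraic and semi-linear problems with running costs bounded away from zero, we have determined the conservatism required in the worst case below any finite cost level, up to a constant factor in the horizon. Perturbations cost one additional exponential. For subanalytic problems satisfying (A3), orders below one occur for at most finitely many robustness margins in $[0,1]$.

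We have not optimized the dependence of $c$ on the dimensions. Example III.4 covers sampled analytic systems with ellipsoidal disturbances. We do not know whether a positive order always holds for sampled analytic systems with the box-shaped disturbances considered in [1, Sec. VII].

## Appendix

### A. Quantifier elimination

**Proposition A.1.** Let $A\subseteq\mathbb R^\ell$ be defined by a prenex formula with $k\ge1$ quantified variables, whose quantifier-free part has size $\sigma$. Call the formula *linear* if all its polynomials have degree at most one.

1. $A$ is semi-algebraic of size $\sigma^c$, and semi-linear of size $c\sigma$ if the formula is linear. Here $c$ depends only on $k$ and $\ell$.
2. Suppose that all quantifiers are existential and that each polynomial involves at most $\ell'$ variables. Then $A$ is semi-algebraic of size $\sigma^{ck}$, and semi-linear of size $ck\sigma$ if the formula is linear. Here $c$ depends only on $\ell$ and $\ell'$.

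*Proof.* The semi-algebraic claims are special cases of [20, Thm. 14.16]. That theorem concerns formulas with $\ell$ free variables, quantifier blocks of lengths $k_1,\dots,k_\omega$, and integer polynomials of degree at most $\beta\ge2$ and bit size at most $\tau$. It provides an equivalent quantifier-free formula with degrees at most $\beta^{O(k_1)\cdots O(k_\omega)}$ and bit sizes at most $\tau\beta^{O(k_1)\cdots O(k_\omega)O(\ell)}$.

For the linear claim in 2), pass to disjunctive normal form. It suffices to eliminate $z\in\mathbb R^k$ from a system requiring each entry of $Rz+R'y+b$ to be positive or non-negative. By Motzkin's transposition theorem [21, Sec. 7.8], the system is solvable iff $\mu^\top(R'y+b)\ge0$ for all $\mu\ge0$ with $\mu^\top R=0$, with strict inequality whenever $\mu$ is non-zero on a strict row.

It is enough to test the finitely many extreme rays of this cone. Each is supported on a minimal linearly dependent set of rows of $R$, which has at most $k+1$ elements. By Cramer's rule, it has a generator $\mu$ such that the entries of $\mu^\top R'$ and $\mu^\top b$ are, up to sign, minors of $(R\ R'\ b)$ of order at most $k+1$. Each row of that matrix has at most $\ell'+1$ non-zero entries. So the minors have modulus at most $((\ell'+1)2^\sigma)^{k+1}$, as required.

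The linear claim in 1) follows by eliminating one variable at a time, taking complements for universal quantifiers. ∎

### B. Subanalytic sets

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$ of globally subanalytic sets. The following facts are standard; see [22].

**Proposition A.2.**

1. Bounded subanalytic subsets of $\mathbb R^k$ are definable. So are all sets obtained from definable sets by first order formulas. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
2. Every definable family of non-empty sets has a definable selection.
3. Every definable $h\colon(0,1)\to\mathbb R$ has a limit in $[-\infty,\infty]$ at $0$. If the limit is zero, then $|h(r)|\le r^\alpha$ for some $\alpha>0$ and all small $r$.
4. In a definable family of real functions on an interval, each member is continuous and monotone on the pieces of a finite partition into points and intervals. The number of pieces is bounded over the family.

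**Proposition A.3.** The map $F$ of Example III.4 is compact-valued and u.s.c., and its graph is subanalytic.

*Proof.* For $s\in[0,1]$ and $\zeta$ in the Euclidean unit sphere $\mathbb S^{n-1}$, let $\xi(p,u,s,\zeta)=x(\tau)$, where
$$\dot x=f(x,u)+s\,\frac{\Sigma\Sigma^\top\psi}{\|\Sigma^\top\psi\|_2},\qquad\dot\psi=-D_xf(x,u)^\top\psi,\qquad(x,\psi)(0)=(p,\zeta).$$
The solution exists on $[0,\tau]$ by the growth condition, and $\psi$ never vanishes. So $\xi$ is analytic on a neighborhood of $\mathbb R^n\times U\times[0,1]\times\mathbb S^{n-1}$. We claim that
$$F(p,u)=\xi(p,u,[0,1],\mathbb S^{n-1}).$$
This implies all assertions, as $\xi$ is continuous and analytic images of compact subanalytic sets are subanalytic.

The inclusion $\supseteq$ is clear. Let $y\in F(p,u)$. By Filippov's existence theorem [23], there is a least $s\in[0,1]$ for which $\dot x=f(x,u)+s\Sigma w$ can be steered from $p$ to $y$ in time $\tau$ with $\|w\|_2\le1$. If $s=0$, we are done.

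Otherwise, regard $s$ as a constant state with free initial value in $(0,\infty)$ and with cost $s(\tau)$. The maximum principle [23] gives multipliers $(\lambda_0,\psi,\chi)$, not all zero, such that $\psi$ solves the adjoint equation above,
$$\dot\chi=-\psi^\top\Sigma w,\qquad\chi(0)=0,\qquad\chi(\tau)=-\lambda_0,$$
and $w(t)$ maximizes $s\psi(t)^\top\Sigma w$ over the unit ball for almost every $t$. If $\psi$ vanished at some time, it would vanish identically, and then so would $\chi$ and $\lambda_0$. Hence $w=\Sigma^\top\psi/\|\Sigma^\top\psi\|_2$ almost everywhere, and $y=\xi(p,u,s,\psi(0)/\|\psi(0)\|_2)$. ∎
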